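\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\e{\mathrm{e}}
\def\i{\mathrm{i}}
\def\E{\mathbb{E}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\op#1#2{|#1\rangle\langle#2|}
\allowdisplaybreaks

\title{\textbf{Worst-Case Nash Equilibria of the Quantum Volunteer's Dilemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the symmetric equilibrium of the classical volunteer's dilemma with benefit $2$ and shared cost $1$, nobody volunteers with probability tending to $\e^{-\omega^*}\approx0.285$ as the number $n$ of players grows. Koh, Kumar and Goh found equilibria of a quantum version at which this probability is zero. We determine how much of their advantage holds at \emph{every} equilibrium, for a fixed entanglement parameter $\gamma\in[0,\pi/2]$ and large $n$. With their pure two-parameter strategies, the largest equilibrium probability that nobody volunteers is $\e^{-\lambda_\gamma}+O(1/n)$, where $\lambda_\gamma>0$ solves $\cosh\lambda+\cos^2\gamma\,\sinh\lambda=1+2\lambda$. With arbitrary local quantum channels as strategies, it is $\cos^2(\gamma/2)\,\e^{-\omega^*}+O(1/n)$. At maximal entanglement the two limits are about $0.085$ and $0.142$. In both models, therefore, any fixed $\gamma>0$ gives every equilibrium of a large game a higher average payoff than the classical symmetric equilibrium, while no $\gamma$ makes all equilibria efficient. For symmetric pure two-parameter equilibria at maximal entanglement, the answer depends on parity: the worst failure probability tends to $\e^{-\lambda_{\pi/2}}$ along odd $n$ and to zero along even $n$.
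\end{abstract}

\section{Introduction}

In Diekmann's volunteer's dilemma \cite{D}, a group receives a benefit as long as one of its members accepts a cost. Weesie and Franzen \cite{WF} studied the variant in which the volunteers split that cost. Its symmetric equilibrium shows the bystander effect: however large the group, the probability that nobody acts stays bounded away from zero. We call this probability the \emph{failure probability}.

Koh, Kumar and Goh \cite{KKG} quantized this variant by the scheme of Eisert, Wilkens and Lewenstein (EWL) \cite{EWL}. For $n\le9$ and for even $n$, they exhibited symmetric Nash equilibria with failure probability zero, and they proved that these are Pareto optimal. The classical game has only one symmetric equilibrium, but the quantum game can have several, and nothing in its rules selects a good one. This raises the question of whether their conclusions extend to all equilibria. Is every quantum equilibrium better than the classical symmetric one? Is every quantum equilibrium close to Pareto optimal?

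For large groups, we show that the first answer is yes and the second is no, and we find the exact limiting loss. We use the payoffs of \cite{KKG} (benefit $2$, cost $1$), together with the entanglement parameter $\gamma$ of Hebdon and Koh \cite{HK}. We fix $\gamma$ and let $n$ grow. There are three main results.

First, consider pure two-parameter strategies, as in \cite{KKG,HK}. For large $n$, every Nash equilibrium, symmetric or not, fails with probability less than $\e^{-\lambda_\gamma}$, where $\lambda_\gamma$ is the positive solution of
\begin{equation}\label{eq:lambda}
\cosh\lambda+\cos^2\gamma\,\sinh\lambda=1+2\lambda .
\end{equation}
We construct equilibria that come within $O(1/n)$ of this bound (Theorem~\ref{thm:two}).

Second, consider only symmetric equilibria of the original, maximally entangled game. The same bound is approached along odd $n$. Along even $n$, all symmetric equilibria are asymptotically efficient (Theorem~\ref{thm:sym}).

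Third, allow each player an arbitrary quantum channel, which includes randomizing. The worst failure probability is then $\cos^2(\gamma/2)$ times the classical limit, up to $O(1/n)$ (Theorem~\ref{thm:ch}). In this model, maximal entanglement exactly halves the limiting worst-case failure probability. Table~\ref{tab} lists the values.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Strategies & Failure probability & Average payoff & Price of anarchy\\ \hline
Classical mixed & $0.285$ & $1.43$ & $1.40$\\
Arbitrary channels, $\gamma=\pi/2$ & $0.142$ & $1.72$ & $1.17$\\
Pure two-parameter, $\gamma=\pi/2$ & $0.085$ & $1.83$ & $1.09$\\ \hline
\end{tabular}
\caption{Limits as $n\to\infty$ at the worst Nash equilibrium. The optimal average payoff tends to $2$.}
\label{tab}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation and recalls the classical game. Section~\ref{sec:main} defines the quantum games and proves the three theorems. Section~\ref{sec:conc} lists what remains open.

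\subsection{Related work}\label{sec:related}

The closest work is \cite{KKG} and its two sequels. Hebdon and Koh \cite{HK} determined the values of $\gamma$ for which the two profiles of \cite{KKG} remain equilibria. For example, the profile for even $n$ is an equilibrium exactly when $\sin\gamma\ge n^{-1/2}$. D\'iaz Agreda et al.\ \cite{exp} ran the game on quantum hardware with up to nine players. All three papers concern particular efficient profiles. We know of no earlier bound that covers all equilibria of this game, and of no earlier inefficient equilibrium of the two-parameter game with $\gamma>0$ and $n$ large. The outcome distribution in our Lemma~\ref{lem:law} is a rearrangement of formulas in \cite{KKG,HK}.

Benjamin and Hayden \cite{BH1} pointed out that EWL equilibria can depend on the restriction to two parameters; see also \cite{FH}. They also studied multiplayer games with general local operations \cite{BH2}, which is the model of our third result. Equilibria built from random unitaries go back to \cite{BH1,EW}. Van Enk and Pike \cite{vEP} argued that an EWL game can be read as a classical game with altered rules, and our worst channel equilibrium fits that reading.

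Judging a game by its worst equilibrium is due to Koutsoupias and Papadimitriou \cite{KP}. Solmeyer, Dixon and Balu \cite{SDB} considered the price of anarchy in quantum routing games.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game-theoretic concepts}

An outcome is a set $V\subseteq[n]$ of volunteers. Player $i$ receives the payoff $2-\ell_i(V)$, where the \emph{loss} is
\[
\ell_i(V)=\begin{cases}2,&V=\emptyset,\\ 1/|V|,&i\in V,\\ 0,&\text{otherwise.}\end{cases}
\]
A strategy profile induces a distribution of $V$. We write $\mathcal L_i=\E\,\ell_i(V)$ for the expected loss and $F=\mathbb P(V=\emptyset)$ for the failure probability. The profile is a \emph{Nash equilibrium} if no player $i$ can lower $\mathcal L_i$ by changing only their own strategy. It is \emph{symmetric} if all players use the same strategy.

The payoffs add up to $2n-1$ whenever $V\ne\emptyset$. Hence
\begin{equation}\label{eq:avg}
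\text{average payoff}=\left(2-\tfrac1n\right)(1-F).
\end{equation}
The \emph{price of anarchy}, the ratio of the optimal average payoff to the worst one at equilibrium, is therefore $1/(1-\sup F)$, with the supremum taken over equilibria.

\subsection{Classical volunteer's dilemma with mixed strategies}

Let $h(z)=\int_0^1\e^{zt}\,dt=(\e^z-1)/z$. For real $x\ge0$ we have $h'(x)\ge\frac12$, and the function
\[
\e^{-x/2}h(x)=\frac{\sinh(x/2)}{x/2}
\]
is increasing. Let $\omega^*\approx1.2564$ be the solution of $h(\omega^*)=2$.

When players volunteer independently, there is a unique symmetric equilibrium, and in it each player volunteers with probability $\omega^*/n+O(n^{-2})$ \cite[Theorem~1]{WF}. Its failure probability tends to $\e^{-\omega^*}$. The classical game also has efficient asymmetric equilibria, in which a single player always volunteers.

\subsection{Notation and elementary estimates}

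Implied constants may depend on $\gamma$, and on a parameter $\delta$ where one is present. They never depend on the profile or the player. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. The letter $\nu$ stands for a negligible quantity, which may change from one occurrence to the next. Square roots and polynomial multiples of negligible quantities are negligible.

We use three facts repeatedly. If a random set $K$ contains each $j$ independently with probability $\pi_j$, then
\begin{equation}\label{eq:inv}
\E\frac1{1+|K|}=\int_0^1\prod_j(1-\pi_j+\pi_jt)\,dt\le\frac1{\sum_j\pi_j}.
\end{equation}
By the product rule, any complex numbers $x_j,y_j$ satisfy
\begin{equation}\label{eq:sum}
\sum_i x_i\int_0^1\prod_{j\ne i}(y_j+x_jt)\,dt=\prod_j(y_j+x_j)-\prod_jy_j .
\end{equation}
By the AM--GM inequality,
\begin{equation}\label{eq:sparse}
\pi_j\in[0,1],\quad\sum_{j=1}^n\pi_j\le\sqrt n\quad\Longrightarrow\quad\prod_{j\ne i}2\sqrt{\pi_j}=\nu\quad\text{and}\quad\prod_{j\ne i}\pi_j=\nu .
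\end{equation}

\section{Worst-case equilibria of the quantum volunteer's dilemma}\label{sec:main}

\subsection{Game setup}

Fix $\gamma\in[0,\pi/2]$, and let $J=\exp(-\i\frac\gamma2Y^{\otimes n})$, where $X,Y,Z$ denote the Pauli matrices. Each player acts on one qubit of $J\ket{0^n}$. A referee then applies $J^\dagger$ and measures in the computational basis. The volunteers are the players whose bit is $0$. We consider two games.

In $G_\Theta(n,\gamma)$, player $j$ chooses $(\theta_j,\phi_j)\in[0,4\pi)\times[0,2\pi)$ and applies
\[
U(\theta_j,\phi_j)=\cos(\theta_j/2)\,\e^{\i\phi_jZ}+\sin(\theta_j/2)\,\i Y .
\]
This is the game of \cite{HK}. For $\gamma=\pi/2$ it is the game of \cite{KKG}, and for $\gamma=0$ it is the classical game with mixed strategies.

In $G_{\rm ch}(n,\gamma)$, player $j$ applies an arbitrary qubit channel $\Lambda_j$. This game has more profiles and also more deviations, so a bound on the equilibria of one game gives no bound for the other.

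\subsection{Analytical expressions for the losses}

For a profile of $G_\Theta(n,\gamma)$, put
\[
p_j=\cos^2(\theta_j/2),\qquad q_j=1-p_j,\qquad \Phi_K=\sum_{j\in K}\phi_j,\qquad \eta=\tfrac12\sin^2\gamma\in[0,\tfrac12].
\]
The following classical experiment approximates the game. Draw a set $K$ that contains each $j$ independently with probability $p_j$. With probability $\sin^2\gamma\,\sin^2\Phi_K$, \emph{swap} the roles and let $V=K^c$. Otherwise let $V=K$.

\begin{lemma}\label{lem:law}
The probability of the outcome $V$ in $G_\Theta(n,\gamma)$ is its probability in this experiment plus an interference term $\iota(V)$, where $|\iota(V)|\le2^{1-n}\prod_j|\sin\theta_j|$. If $\gamma=\pi/2$, then $\iota=0$ for odd $n$, and for even $n$
\begin{equation}\label{eq:iota}
\iota(V)=-2^{1-n}(-1)^{n/2+|V|}\cos\Phi_V\,\sin\Phi_{V^c}\prod_j\sin\theta_j .
\end{equation}
Consequently $\mathcal L_i=q_iN_i+p_iM_i(\phi_i)+\mathcal X_i$, where $\mathcal X_i=\sum_V\ell_i(V)\iota(V)$ satisfies $|\mathcal X_i|\le4\prod_j|\sin\theta_j|$, and
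\begin{align}
N_i&=2\prod_{j\ne i}q_j+\sin^2\gamma\;\E\frac{\sin^2\Phi_K}{n-|K|},\label{eq:N}\\
M_i(\phi)&=(1-\eta)\int_0^1\prod_{j\ne i}(q_j+p_jt)\,dt+\eta\Re\Big(\e^{2\i\phi}\int_0^1\prod_{j\ne i}(q_j+p_j\e^{2\i\phi_j}t)\,dt\Big)\nonumber\\
&\qquad+2\sin^2\gamma\,\sin^2\big(\phi+\Phi_{[n]\setminus\{i\}}\big)\prod_{j\ne i}p_j .\label{eq:M}
\end{align}
In \eqref{eq:N}, the set $K$ is drawn from the players other than $i$.
\end{lemma}

\begin{proof}
Expand $\bigotimes_jU(\theta_j,\phi_j)$ as a sum over the set $K$ of players who contribute the factor $\e^{\i\phi_jZ}$. The term for $K$ has coefficient $\prod_{j\in K}\cos(\theta_j/2)\prod_{j\notin K}\sin(\theta_j/2)$.

The state $J\ket{0^n}$ lies in the span of $\ket{0^n}$ and $\ket{1^n}$, where the phase factors act as $\e^{\i\Phi_KZ_1}$. Since $Z_1J=J^\dagger Z_1$,
\[
J^\dagger\e^{\i\Phi_KZ_1}J\ket{0^n}=(\cos\Phi_K+\i\cos\gamma\sin\Phi_K)\ket{0^n}-\i^n\sin\gamma\sin\Phi_K\ket{1^n}.
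\]
The remaining factors $\i Y$ commute with $J$, and they send $\ket0\mapsto-\ket1$ and $\ket1\mapsto\ket0$ outside $K$. The amplitude of $V$ is therefore a sum of two terms, one from $K=V$ and one from $K=V^c$. Their squared moduli give the classical experiment, and their cross term is $\iota(V)$. The claims about $\iota$ can be read off from the display.

Finally, $N_i$ and $M_i(\phi_i)$ are the expected losses in the experiment given $i\notin K$ and $i\in K$, respectively. To obtain \eqref{eq:M}, write the probability of no swap as $1-\eta+\eta\Re\e^{2\i\Phi_K}$ and use $1/(1+k)=\int_0^1t^k\,dt$.
\end{proof}

\subsection{The worst equilibrium with two-parameter strategies}

Equation \eqref{eq:lambda} is equivalent to $H(\lambda)=0$, where
\[
H(\lambda)=(1-\eta)(\e^\lambda-1)-\eta(1-\e^{-\lambda})-2\lambda .
\]
The function $H$ is strictly convex, with $H(0)=0$ and $H'(0)<0$. It therefore has a unique positive root $\lambda_\gamma$, is negative on $(0,\lambda_\gamma)$, and has $H'(\lambda_\gamma)>0$. Since $H$ decreases strictly in $\eta$, the root increases strictly with $\gamma$, from $\lambda_0=\omega^*$ to $\lambda_{\pi/2}\approx2.4665$.

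For a profile in which every $q_j$ is positive, define
\begin{gather*}
r_j=p_j/q_j,\qquad z_j=r_j\e^{2\i\phi_j},\qquad R=\sum_jr_j,\qquad L=\sum_j\ln(1+r_j),\qquad D=\prod_j(1+z_j),\\
I_i^+=\int_0^1\prod_{j\ne i}(1+r_jt)\,dt,\qquad I_i=\int_0^1\prod_{j\ne i}(1+z_jt)\,dt,\qquad W=\sum_ir_i|I_i| .
\end{gather*}
Note that $\prod_jq_j=\e^{-L}$ and $R\ge L$. The next lemma shows that an equilibrium which often fails is close to universal abstention, and it records the resulting incentive constraints.

\begin{lemma}\label{lem:cond}
Fix $\delta>0$. For large $n$, every Nash equilibrium of $G_\Theta(n,\gamma)$ with $F\ge\delta$ has $\prod_jq_j\ge\delta/4$, $F=\e^{-L}+\nu$ and $L\ge\frac12$. Moreover,
\begin{align}
2&\le(1-\eta)I_i^+-\eta|I_i|+\nu\qquad\text{for every }i,\label{eq:a}\\
2R&\le(1-\eta)(\e^L-1)-\eta W+\nu,\label{eq:b}\\
D&=1-W+\nu\qquad\text{if }\gamma>0.\label{eq:c}
\end{align}
\end{lemma}

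\begin{proof}
The two terms in the amplitude of $V=\emptyset$ give $F\le2\prod_jq_j+2\prod_jp_j$.

Suppose first that $\prod_jp_j\ge\delta/4$, so that $\sum_jq_j=O(1)$. Let player $1$ deviate to $\theta_1=0$, with $\phi_1$ chosen so that $\sin\Phi_{[n]}=0$. This removes the interference and the last term of \eqref{eq:M}. By \eqref{eq:inv}, the new loss is at most $1/\sum_{j\ne1}p_j=O(1/n)$. The equilibrium loss is at least $2F\ge2\delta$, so this is impossible for large $n$.

Hence $\prod_jq_j\ge\delta/4$ and $\sum_jp_j=O(1)$. By \eqref{eq:sparse}, the interference and the last term of \eqref{eq:M} are negligible, whatever player $i$ does. Thus $F=\e^{-L}+\nu$. With $Q_i=\prod_{j\ne i}q_j\ge\delta/4$, we have
\begin{equation}\label{eq:NM}
N_i\ge2Q_i,\qquad N_i=2Q_i+O(1/n),\qquad M_i(\phi)=Q_i\big[(1-\eta)I_i^++\eta\Re(\e^{2\i\phi}I_i)\big]+\nu .
\end{equation}

Let $m_i=\min_\phi M_i(\phi)$. The deviation to $\theta_i=0$ with the best phase gives
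\[
q_i(N_i-m_i)+p_i(M_i(\phi_i)-m_i)\le\nu .
\]
Since $q_i\ge\delta/4$, this implies $N_i\le m_i+\nu$, and \eqref{eq:a} follows. As $I_i^+\le\e^L$, it also follows that $L\ge\frac12$. Multiplying \eqref{eq:a} by $r_i$, summing over $i$ and using \eqref{eq:sum} gives \eqref{eq:b}.

Now let $\gamma>0$. Changing only the phase of player $i$ gives $p_i(M_i(\phi_i)-m_i)\le\nu$, and so $\Re(z_iI_i)+r_i|I_i|\le\nu$. By \eqref{eq:sum}, $\sum_iz_iI_i=D-1$. Therefore $\Re(D-1)+W\le\nu$ and $|D-1|\le W\le\e^L$. Hence
\[
|D-1+W|^2\le2W\big(W+\Re(D-1)\big)\le\nu,
\]
which is \eqref{eq:c}.
\end{proof}

\begin{theorem}\label{thm:two}
Fix $\gamma\in[0,\pi/2]$. For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] every Nash equilibrium of $G_\Theta(n,\gamma)$ has $F<\e^{-\lambda_\gamma}$;
\item[(b)] some Nash equilibrium of $G_\Theta(n,\gamma)$ has $F=\e^{-\lambda_\gamma}-O(1/n)$.
\end{enumerate}
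\end{theorem}

\begin{proof}
(a) Write $\lambda=\lambda_\gamma$, and suppose that an equilibrium has $F\ge\e^{-\lambda}$. By Lemma~\ref{lem:cond}, $\frac12\le L\le\lambda+\nu$, so $H(L)\le\nu$. We will deduce from \eqref{eq:b} that $H(L)$ is at least of order $1/n$. The main task is to bound $W$ from below when the phases are arbitrary.

\emph{Step 1: $R\le\frac{11}4$, and $r_i\le\frac12$ for all $i$.} By \eqref{eq:b} and $H(\lambda)=0$,
\[
R\le\lambda+\tfrac\eta2(1-\e^{-\lambda})+\nu<\tfrac{11}4 .
\]
Put $x=R-r_i$. Since $I_i^+\le h(x)$, inequality \eqref{eq:a} gives $(1-\eta)h(x)\ge2-\nu$. On the other hand, $(1-\eta)h(\lambda)=2+\eta(1-\e^{-\lambda})/\lambda$. If $x\le\lambda$, then $h(\lambda)/h(x)\ge\e^{(\lambda-x)/2}$, and so
\[
\lambda-x\le\eta(1-\e^{-\lambda})/\lambda+\nu .
\]
This holds trivially if $x>\lambda$. Adding the bound on $R$ yields
\[
r_i\le\eta(1-\e^{-\lambda})\Big(\frac12+\frac1\lambda\Big)+\nu .
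\]
The factor multiplying $\eta$ is less than $1$, because $\tanh(\lambda/2)<\lambda/2$. Thus $r_i\le\frac12$ for large $n$.

\emph{Step 2: if $\gamma>0$ and $s=\sum_jr_j^2$, then}
\begin{equation}\label{eq:W}
W\ge1-\e^{-L}-\tfrac{13}{10}s-\nu .
\end{equation}
We may assume that $d=1-W$ lies in $(\e^{-L},1]$, since otherwise \eqref{eq:W} is immediate. Let $\zeta=\sum_j\log(1+z_j)$, using principal logarithms. Then $|\Im\zeta|\le\sum_j\arcsin r_j\le\pi R/3<\pi$. By \eqref{eq:c}, $\e^\zeta=d+\nu$, and hence $\zeta=\ln d+\nu$. For $t\in[0,1]$ we can therefore write $\prod_{j\ne i}(1+z_jt)=d^{\,t}\e^{E_i(t)}$, where
\[
E_i(t)=\sum_j\big[\log(1+z_jt)-t\log(1+z_j)\big]-\log(1+z_it)+\nu .
\]
For $|z|=r\le\frac12$, the power series of the logarithm gives $|\log(1+zt)|\le\frac75rt$. Since $t-t^k\le(k-1)t(1-t)$, it also gives
\[
|\log(1+zt)-t\log(1+z)|\le t(1-t)\sum_{k\ge2}\Big(1-\frac1k\Big)r^k\le4(1-\ln2)\,t(1-t)r^2\le\tfrac54t(1-t)r^2 .
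\]
Thus $|E_i(t)|\le\frac54t(1-t)s+\frac75r_it+\nu$. This is less than $\pi/2$, because $s\le R/2\le\frac{11}8$.

Every complex $E$ with $|E|\le\pi/2$ satisfies $\Re\e^E\ge1-|E|$. Indeed, $|\e^E-1|\le|E|$ if $\Re E\le0$, and $\Re\e^E\ge\cos(\Im E)$ otherwise. Using $\e^{-L}<d\le1$, we obtain
\[
|I_i|\ge\int_0^1d^{\,t}\big(1-|E_i(t)|\big)\,dt\ge\frac{1-\e^{-L}}L-\frac5{24}s-\frac7{10}r_i-\nu .
\]
Multiply by $r_i$ and sum over $i$. Since $R\ge L$ and $\frac5{24}\cdot\frac{11}4+\frac7{10}<\frac{13}{10}$, this proves \eqref{eq:W}.

\emph{Step 3: the contradiction.} For $0\le r\le\frac12$ we have $r-\ln(1+r)\ge r^2/3$, so $R\ge L+s/3$. Substitute this and \eqref{eq:W} into \eqref{eq:b}; when $\gamma=0$, the bound \eqref{eq:W} is not needed. Since $\eta\le\frac12$ and $s\ge R^2/n\ge1/(4n)$,
\[
H(L)\ge\Big(\frac23-\frac{13}{20}\Big)s-\nu\ge\frac1{240\,n}-\nu .
\]
This contradicts $H(L)\le\nu$ for large $n$.

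(b) Let two \emph{passive} players choose $(\pi,0)$. Let the other $n-2$ players, whom we call \emph{active}, choose $(\theta,\pi/2)$. Write $p=\cos^2(\theta/2)$, $q=1-p$ and $r=p/q=x/n$, where $x\in[1,3]$ is to be determined.

Every player has a passive opponent. The interference and the last term of \eqref{eq:M} therefore vanish, even after a unilateral deviation. For a player with $k$ active opponents,
\[
M(\phi)=q^k\int_0^1\big[(1-\eta)(1+rt)^k+\eta\cos(2\phi)(1-rt)^k\big]\,dt,
\]
which is minimized at $\phi=\pi/2$. Put $\Delta_k=(M(\pi/2)-N)/q^k$. Then
\[
\Delta_k=\int_0^1\big[(1-\eta)(1+rt)^k-\eta(1-rt)^k\big]\,dt-2-2\eta\sum_{j\text{ odd}}\binom kj\frac{r^j}{n-j}.
\]
The profile is an equilibrium if $\Delta_{n-3}=0$ and $\Delta_{n-2}\ge0$.

The last sum is $O(1/n)$ by \eqref{eq:inv}. Hence $\Delta_{n-3}=H(x)/x+O(1/n)$, uniformly for $x\in[1,3]$. The intermediate value theorem gives a root $x=\lambda_\gamma+O(1/n)$. At this root, with $k=n-3$,
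\[
\Delta_{k+1}=\Delta_{k+1}-\Delta_k\ge\frac r4-r\sum_j\binom kj\frac{r^j}{n-1-j}=r\Big(\frac14-O(1/n)\Big)>0,
\]
again by \eqref{eq:inv}. The profile is thus an equilibrium, and $F=(1+r)^{-(n-2)}=\e^{-\lambda_\gamma}+O(1/n)$.
\end{proof}

\subsection{Symmetric equilibria and the parity of $n$}

We now return to the exact setting of \cite{KKG}, namely symmetric equilibria at maximal entanglement. For even $n$ such equilibria exist, since $(0,\pi/2)$ played by everyone is one \cite{KKG}. The interference term, which was negligible above, turns out to decide whether an inefficient one exists.

\begin{theorem}\label{thm:sym}
Let $\gamma=\pi/2$.
\begin{enumerate}
\item[(a)] For large odd $n$, the game $G_\Theta(n,\pi/2)$ has a symmetric Nash equilibrium with $F=\e^{-\lambda_{\pi/2}}-O(1/n)$.
\item[(b)] As $n\to\infty$ through even values, the supremum of $F$ over the symmetric Nash equilibria of $G_\Theta(n,\pi/2)$ tends to $0$.
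\end{enumerate}
\end{theorem}

\begin{proof}
(a) There is no interference for odd $n$. Let everyone play $(\theta,\pi/2)$ with $r=x/n$ and $x\in[1,3]$. The last term of \eqref{eq:M} equals $p^{n-1}(1-\cos2\phi)$. The coefficient of $\cos2\phi$ in $M(\phi)$ is therefore
\[
\tfrac12q^{n-1}\int_0^1(1-rt)^{n-1}dt-p^{n-1},
\]
which is positive for large $n$. So $\phi=\pi/2$ is optimal. As before, $(M(\pi/2)-N)/q^{n-1}=H(x)/x+O(1/n)$ has a root $x=\lambda_{\pi/2}+O(1/n)$. This root gives an equilibrium with $F=q^n+p^n=\e^{-\lambda_{\pi/2}}+O(1/n)$.

(b) Suppose that for some $\delta>0$ and infinitely many even $n$, there is a symmetric equilibrium $(\theta,\phi)$ with $F\ge\delta$. By Lemma~\ref{lem:cond}, $nr$ is bounded and at least $\frac12$. Pass to a subsequence along which $nr\to\lambda>0$ and $nr\e^{2\i\phi}\to z$, so that $|z|=\lambda$.

\emph{Step 1: the phase is negligibly close to $\pi/2$ modulo $\pi$.} The deviation to $\theta_1=\pi$ gives $p(M_1(\phi)-N_1)\le\nu$, and $p$ is of order $1/n$. Together with \eqref{eq:NM} and \eqref{eq:a}, this gives $h(\lambda)-|h(z)|=4$ in the limit. The limit of \eqref{eq:c} is $\e^z=1-\lambda|h(z)|$. Hence $\e^z$ is real, $\e^z\le1$, and
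\[
\e^\lambda+\e^z=2+4\lambda .
\]
Suppose that $\Im z\ne0$. Then $|\Im z|\ge\pi$, so $\lambda\ge\pi$ and $\Re z\le\lambda-\pi^2/(2\lambda)$. Since $1-\e^{-u}\ge u/2$ on $[0,\pi/2]$, we get $\e^\lambda+\e^z\ge\pi^2\e^\lambda/(4\lambda)$. This exceeds $2+4\lambda$ at $\lambda=\pi$, and the ratio of the two increases for $\lambda\ge\pi$, which is a contradiction. So $z$ is real, and $z=-\lambda$.

Adding $\pi$ to every phase changes none of the formulas in Lemma~\ref{lem:law} when $n$ is even. We may therefore write $\phi=\pi/2+\varepsilon$ with $\varepsilon\to0$. Then
\begin{equation}\label{eq:ImD}
\Im D=\Im(1-r\e^{2\i\varepsilon})^n=-\big(2\lambda\e^{-\lambda}+o(1)\big)\varepsilon,
\end{equation}
and \eqref{eq:c} shows that $\varepsilon$ is negligible.

\emph{Step 2: $\varepsilon<0$.} Let $\tau=(pq)^{n/2}>0$. For phases $\phi_j=\pi/2+\varepsilon_j$, write $\varepsilon_V=\sum_{j\in V}\varepsilon_j$. Then \eqref{eq:iota} becomes
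\begin{equation}\label{eq:iota2}
\iota(V)=\begin{cases}-2\tau\cos\varepsilon_V\,\sin\varepsilon_{V^c},&|V|\text{ even},\\ \phantom{-}2\tau\sin\varepsilon_V\,\cos\varepsilon_{V^c},&|V|\text{ odd}.\end{cases}
\end{equation}
When all $\varepsilon_j$ vanish, only $V=\emptyset$ and the odd sets containing $1$ contribute to $\partial\mathcal X_1/\partial\phi_1$. They contribute $-4\tau$ and
\[
2\tau\sum_{k\text{ odd}}\binom{n-1}{k-1}\frac1k=\frac{2^n\tau}n,
\]
respectively. Moving every $\varepsilon_j$ to $\varepsilon$ changes the derivative by $O(n2^n\tau|\varepsilon|)$. At the equilibrium, therefore, $\partial\mathcal X_1/\partial\phi_1=(1+o(1))2^n\tau/n>0$.

For the rest of the loss, \eqref{eq:M}, \eqref{eq:sum} and \eqref{eq:ImD} give
\[
pM_1'(\phi)=-\frac{q^n\Im D}n+2p^n\sin(2n\varepsilon)=\big(2\lambda\e^{-2\lambda}+o(1)\big)\frac\varepsilon n .
\]
The two derivatives add up to zero at an equilibrium, so $\varepsilon<0$.

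\emph{Step 3: a profitable deviation.} We have $\sum_V\iota(V)=0$, since $\iota$ is a difference of two probability distributions. Also, $\sum_i\ell_i(V)$ equals $2n$ for $V=\emptyset$ and $1$ otherwise. By symmetry and \eqref{eq:iota2},
\[
\mathcal X_1=\frac1n\sum_i\mathcal X_i=\Big(2-\frac1n\Big)\iota(\emptyset)=-2\Big(2-\frac1n\Big)\tau\sin(n\varepsilon)>0 .
\]
Replacing $\theta_1$ by $-\theta_1$ modulo $4\pi$ negates $\mathcal X_1$ and leaves the rest of $\mathcal L_1$ unchanged. This lowers the loss of player $1$, a contradiction.
\end{proof}

\subsection{The worst equilibrium with arbitrary channels}

We turn to $G_{\rm ch}(n,\gamma)$. Put $u_0=\cos(\gamma/2)$ and $u_1=\sin(\gamma/2)$, so that $u_0\ge u_1$. A bar denotes the complement of a bit or a string.

The shared state $\ket\psi=J\ket{0^n}$ has amplitude of modulus $u_a$ on $\ket{a^n}$. The failure outcome corresponds to the vector $\ket\varphi=J\ket{1^n}$, which has amplitude of modulus $u_{\bar y}$ on $\ket{y^n}$. Failure thus has four routes, indexed by a common input $a$ and a common output $y$. For $a,y\in\{0,1\}$, define
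\begin{gather*}
w_{ay}=u_a^2u_{\bar y}^2,\qquad A_{ay}=\prod_j\bra y\Lambda_j(\op aa)\ket y,\\
C_{ay}=\langle\varphi|y^n\rangle\langle\bar y^n|\varphi\rangle\langle a^n|\psi\rangle\langle\psi|\bar a^n\rangle\prod_j\bra y\Lambda_j(\op a{\bar a})\ket{\bar y}.
\end{gather*}
The number $C_{ay}=\overline{C_{\bar a\bar y}}$ is the coherence between the routes $(a,y)$ and $(\bar a,\bar y)$.

The Choi matrix of a channel $\Lambda$ is positive semidefinite, so
\begin{equation}\label{eq:CS}
|\bra y\Lambda(\op a{a'})\ket{y'}|^2\le\bra y\Lambda(\op aa)\ket y\,\bra{y'}\Lambda(\op{a'}{a'})\ket{y'} .
\end{equation}
In particular, $|C_{ay}|^2\le w_{ay}A_{ay}\,w_{\bar a\bar y}A_{\bar a\bar y}$.

The entries $\bra y\Lambda(\op aa)\ket{\bar y}$ have modulus at most $\frac12$. So do the entries $\bra y\Lambda(\op a{\bar a})\ket y$: the two choices of $y$ give opposite values by trace preservation, and we can multiply their two bounds \eqref{eq:CS}. Expanding $F=\bra\varphi\big(\bigotimes_j\Lambda_j\big)(\op\psi\psi)\ket\varphi$ into sixteen terms therefore gives
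\begin{equation}\label{eq:F}
F=\sum_{a,y}\big(w_{ay}A_{ay}+\Re C_{ay}\big)+O(2^{-n}).
\end{equation}

To describe the losses, fix a route $(a,y)$. For $k\in\{0,1\}$, put
\begin{gather*}
\alpha_j(k)=\bra{y\oplus k}\Lambda_j(\op aa)\ket{y\oplus k},\qquad\beta_j(k)=\bra{\bar y\oplus k}\Lambda_j(\op{\bar a}{\bar a})\ket{\bar y\oplus k},\\
\chi_j(k)=\bra{y\oplus k}\Lambda_j(\op a{\bar a})\ket{\bar y\oplus k}.
\end{gather*}
Then $\alpha_j$ and $\beta_j$ are probability vectors, and $|\chi_j(k)|^2\le\alpha_j(k)\beta_j(k)$. Conversely, \emph{any} data with these properties come from a channel: take the Choi matrix to be the direct sum of the two corresponding $2\times2$ blocks.

For $K\subseteq[n]$, write $\alpha(K)=\prod_{j\in K}\alpha_j(1)\prod_{j\notin K}\alpha_j(0)$, and define $\beta(K)$ and $\chi(K)$ in the same way. Call $\alpha$ \emph{sparse} if $\sum_j\alpha_j(1)\le\sqrt n$, and likewise for $\beta$.

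\begin{lemma}\label{lem:red}
Put $f_i(K)=u_{\bar y}^2\ell_i(K)+u_y^2\ell_i(K^c)$. There are unit complex numbers $\xi_K$, independent of the profile, such that $C_{ay}=u_0^2u_1^2\xi_\emptyset\chi(\emptyset)$ and
\begin{equation}\label{eq:red}
\mathcal L_i=\sum_K\Big[u_a^2\alpha(K)f_i(K)+u_{\bar a}^2\beta(K)f_i(K^c)+2u_0^2u_1^2\big(\ell_i(K)-\ell_i(K^c)\big)\Re\big(\xi_K\chi(K)\big)\Big]+\mathcal Y_i+\mathcal Y_i' .
\end{equation}
If $\alpha$ is sparse, then $\mathcal Y_i$ is negligible, even after a deviation by player $i$. The same holds for $\beta$ and $\mathcal Y_i'$. Moreover, $\mathcal Y_i'$ depends only on the states $\Lambda_j(\op{\bar a}{\bar a})$.

If both $\alpha$ and $\beta$ are sparse and $n$ is large, then the sum in \eqref{eq:red} depends on $\chi_i(0)$ only through a term $\Re(\chi_i(0)\Gamma_i)$, where $\Gamma_i$ does not depend on $\Lambda_i$ and
\begin{equation}\label{eq:Gamma}
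\Big|\Gamma_i-4u_0^2u_1^2\,\xi_\emptyset\prod_{j\ne i}\chi_j(0)\Big|\le\frac1n .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_K$ be the string that equals $\bar y$ on $K$ and $y$ elsewhere. The measurement vectors of the outcomes $K$ and $K^c$ span the same plane as $\ket{s_K}$ and $\ket{\bar s_K}$. The vector of the outcome $K$ has amplitudes of moduli $u_{\bar y}$ and $u_y$ on these two strings. The observable measuring $\ell_i$ is therefore block diagonal with respect to these planes. On the plane of $K$, its diagonal entries are $f_i(K)$ and $f_i(K^c)$, and its off-diagonal entry is $u_0u_1(\ell_i(K)-\ell_i(K^c))$ times a fixed phase.

Pair this observable with the state $\big(\bigotimes_j\Lambda_j\big)(\op\psi\psi)$. The diagonal entries of the inputs $\op aa$ and $\op{\bar a}{\bar a}$, and the off-diagonal entries of the inputs $\op a{\bar a}$ and $\op{\bar a}a$, give the sum in \eqref{eq:red}.

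Let $\mathcal Y_i'$ collect the off-diagonal entries of the input $\op{\bar a}{\bar a}$, and let $\mathcal Y_i$ collect all remaining terms. By \eqref{eq:CS} and trace preservation, each single-qubit entry of player $j$ that occurs in $\mathcal Y_i$ has modulus at most $\sqrt{\alpha_j(1)}$. Summing over strings gives $\mathcal Y_i=O\big(\prod_{j\ne i}2\sqrt{\alpha_j(1)}\big)$, and similarly for $\mathcal Y'_i$ with $\beta$. Now apply \eqref{eq:sparse}.

The entry $\chi_i(0)$ occurs in the terms with $i\notin K$. For these, $\ell_i(K^c)=1/(n-|K|)$, and $\ell_i(K)=0$ unless $K=\emptyset$. The part $\ell_i(\emptyset)=2$ gives the main term in \eqref{eq:Gamma}. In the other part, bound each product of entries $\chi_j$ by the mean of the corresponding products of $\alpha_j$ and of $\beta_j$. By \eqref{eq:inv}, that part is at most $1/(2(n-1-\sqrt n))\le1/n$.
\end{proof}

In the next two lemmas, we abbreviate $w=w_{ay}$, $A=A_{ay}=\alpha(\emptyset)$, $C=C_{ay}$, $w'=w_{\bar a\bar y}$ and $A'=A_{\bar a\bar y}=\beta(\emptyset)$. The first lemma bounds the weight that an equilibrium can put on one route.

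\begin{lemma}\label{lem:key}
At a Nash equilibrium of $G_{\rm ch}(n,\gamma)$, if $A=\e^{-x}\ge\frac14$, then
\[
2(wA+\Re C)\le wA\,h(x)+O(1/n).
\]
\end{lemma}

\begin{proof}
We have $\sum_j\alpha_j(1)\le\ln4$, so $\alpha$ is sparse. Let
\[
\mu_i=\int_0^1\prod_{j\ne i}\big(\alpha_j(0)+\alpha_j(1)t\big)\,dt .
\]
Suppose that player $i$ moves a fraction $\varepsilon$ of the mass $\alpha_i(0)$ to $\alpha_i(1)$. By \eqref{eq:inv} and \eqref{eq:sparse}, the terms of \eqref{eq:red} containing $\alpha$ change by
\begin{equation}\label{eq:move}
\varepsilon u_a^2\sum_{K\not\ni i}\alpha(K)\big[f_i(K\cup\{i\})-f_i(K)\big]=\varepsilon\big[w\,\alpha_i(0)\mu_i-2wA+O(1/n)\big].
\end{equation}
We claim that every player $i$ satisfies
\begin{equation}\label{eq:each}
2(wA+\Re C)\le w\,\alpha_i(0)\mu_i+O(1/n).
\end{equation}

\emph{Case 1: $\beta$ is sparse.} Take $\varepsilon=1/n$, multiply $\chi_i(0)$ by $\sqrt{1-\varepsilon}$, and keep $\beta_i$ and $\chi_i(1)$. These data come from a channel. By \eqref{eq:Gamma}, the terms containing $\chi$ change by $\varepsilon[-2\Re C+O(1/n)]$. The remainders are negligible. The total change cannot be negative, and dividing by $\varepsilon$ gives \eqref{eq:each}.

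\emph{Case 2: $\beta$ is not sparse.} For each $j$,
\[
\sum_k|\chi_j(k)|\le\sum_k\sqrt{\alpha_j(k)\beta_j(k)}\le1-\tfrac12\Big(\sqrt{\alpha_j(1)}-\sqrt{\beta_j(1)}\Big)^2\le\exp\Big(\tfrac12\alpha_j(1)-\tfrac14\beta_j(1)\Big).
\]
Hence $\sum_K|\chi(K)|$ is negligible, and so is $C$. Let player $i$ measure their qubit in the computational basis, and output $\op{\bar y}{\bar y}$ on the result $a$ and $\Lambda_i(\op{\bar a}{\bar a})$ on the result $\bar a$. This sets $\chi_i=0$ and leaves $\beta_i$ and $\mathcal Y_i'$ unchanged. Up to a negligible term, the loss changes by \eqref{eq:move} with $\varepsilon=1$. This again gives \eqref{eq:each}.

It remains to choose $i$. If $A=1$, then $\alpha_i(0)\mu_i=1=Ah(x)$ for all $i$. Otherwise, average the numbers $\alpha_i(0)\mu_i$ with weights proportional to $\alpha_i(1)/\alpha_i(0)$. These ratios add up to at least $x$, and $\sum_i\alpha_i(1)\mu_i=1-A$ by \eqref{eq:sum}. So some $i$ has $\alpha_i(0)\mu_i\le(1-A)/x=Ah(x)$.
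\end{proof}

The second lemma rules out partial coherence. At an equilibrium, two routes either barely interfere, or they interfere as destructively as possible.

\begin{lemma}\label{lem:coh}
At a Nash equilibrium of $G_{\rm ch}(n,\gamma)$, if $|C|\ge1/n$, then
\[
\Re C=-\sqrt{wA\,w'A'}+O(1/n)\qquad\text{and}\qquad F=\big(\sqrt{wA}-\sqrt{w'A'}\big)^2+O(1/n).
\]
\end{lemma}

\begin{proof}
We have $A,A'\ge|C|^2\ge n^{-2}$. Hence $\sum_j\alpha_j(1)$ and $\sum_j\beta_j(1)$ are at most $2\ln n$, and both $\alpha$ and $\beta$ are sparse. Since $|\chi_i(0)|\le1$, the bound \eqref{eq:Gamma} gives $|\Gamma_i|\ge3/n$ for every $i$.

Player $i$ may replace $\chi_i(0)$ by any number of modulus at most $\rho_i=\sqrt{\alpha_i(0)\beta_i(0)}$, keeping the other data. At an equilibrium, therefore,
\[
\Re(\chi_i(0)\Gamma_i)\le-\rho_i|\Gamma_i|+\nu .
\]
This has two consequences. First, $|\chi_i(0)|=\rho_i+\nu$ for every $i$. Multiplying over $i$ gives $|C|=\sqrt{wAw'A'}+\nu$. Second, $\chi_1(0)\Gamma_1=4C+O(1/n)$ by \eqref{eq:Gamma}, so $\Re C=-|C|+O(1/n)$. This proves the first formula.

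The other two routes have $A_{a\bar y}=\prod_j\alpha_j(1)$ and $A_{\bar ay}=\prod_j\beta_j(1)$. Both are negligible, and hence so is their coherence. The second formula now follows from \eqref{eq:F}.
\end{proof}

\begin{theorem}\label{thm:ch}
Fix $\gamma\in[0,\pi/2]$. As $n\to\infty$, the supremum of $F$ over all Nash equilibria of $G_{\rm ch}(n,\gamma)$ is
\[
\cos^2(\gamma/2)\,\e^{-\omega^*}+O(1/n).
\]
A symmetric equilibrium attains this value up to $O(1/n)$.
\end{theorem}

\begin{proof}
\emph{Upper bound, Case 1: $|C_{ay}|<1/n$ for every route.} Consider a route with $w_{ay}>0$ and $A_{ay}=\e^{-x}>\e^{-\omega^*}$. Since $\e^{-\omega^*}>\frac14$, Lemma~\ref{lem:key} gives $h(x)\ge2-O(1/n)$, and so $x\ge\omega^*-O(1/n)$. Every route thus satisfies
\[
w_{ay}A_{ay}\le u_a^2u_0^2\e^{-\omega^*}+O(1/n).
\]
For each $a$ we have $A_{a0}A_{a1}\le4^{-n}$, so one of the two routes with input $a$ is negligible. By \eqref{eq:F} and $u_0^2+u_1^2=1$, we conclude that $F\le u_0^2\e^{-\omega^*}+O(1/n)$.

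\emph{Upper bound, Case 2: $|C_{ay}|\ge1/n$ for some route.} Then $w,w'>0$. After exchanging $(a,y)$ with $(\bar a,\bar y)$ if necessary, $T=\sqrt{wA}-\sqrt{w'A'}$ is nonnegative. By Lemma~\ref{lem:coh}, $F=T^2+O(1/n)$.

Write $A=\e^{-x}$. If $x\ge\omega^*$, then $T\le\sqrt w\,\e^{-\omega^*/2}$. If $x<\omega^*$, then Lemmas~\ref{lem:key} and~\ref{lem:coh} give $2\sqrt{wA}\,T\le wA\,h(x)+O(1/n)$. As $\e^{-x/2}h(x)$ is increasing and $h(\omega^*)=2$,
\[
T\le\tfrac12\sqrt w\,\e^{-x/2}h(x)+O(1/n)\le\sqrt w\,\e^{-\omega^*/2}+O(1/n).
\]
In both cases $F\le w\,\e^{-\omega^*}+O(1/n)$, and $w\le u_0^2$.

\emph{Lower bound.} Let every player discard their qubit and prepare $\ket0$ with probability $p=x/n$ and $\ket1$ with probability $q=1-p$. Even after a unilateral deviation, the state has no coherence between a string and its complement. The outcome is then the set of zeros with probability $u_0^2$, and the set of ones with probability $u_1^2$. A deviator's loss therefore depends only on the probability with which they output $\ket0$.

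Let $K$ be the set of opponents who prepare $\ket0$. The loss from outputting $\ket0$ minus the loss from outputting $\ket1$ is
\[
u_0^2\Big(\E\frac1{1+|K|}-2q^{n-1}\Big)+u_1^2\Big(2p^{n-1}-\E\frac1{n-|K|}\Big)=u_0^2\,\e^{-x}\big(h(x)-2\big)+O(1/n),
\]
uniformly for $x\in[1,2]$. It vanishes at some $x=\omega^*+O(1/n)$. At that point all channels give the same loss, so the profile is an equilibrium. Its failure probability is $u_0^2q^n+u_1^2p^n=u_0^2\e^{-\omega^*}+O(1/n)$.
\end{proof}

In the equilibrium just constructed, the players throw the entangled state away. The only remaining effect of the protocol is that the referee exchanges volunteers and abstainers with probability $\sin^2(\gamma/2)$. Theorem~\ref{thm:ch} says that no use of the entangled state sustains an asymptotically worse equilibrium.

Combining the two worst-case theorems answers the questions of the introduction.

\begin{corollary}
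Fix $\gamma\in(0,\pi/2]$. For all sufficiently large $n$, every Nash equilibrium of $G_\Theta(n,\gamma)$ and of $G_{\rm ch}(n,\gamma)$ has a higher average payoff than the classical symmetric equilibrium, by a margin independent of $n$. The prices of anarchy of the two games tend to
\[
\frac1{1-\e^{-\lambda_\gamma}}\qquad\text{and}\qquad\frac1{1-\cos^2(\gamma/2)\,\e^{-\omega^*}},
\]
respectively, and both limits exceed $1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:avg} and Theorems~\ref{thm:two} and~\ref{thm:ch}. For $\gamma>0$ we have $\lambda_\gamma>\omega^*$ and $\cos^2(\gamma/2)<1$. The optimal average payoff $2-\frac1n$ is attained when every player applies the identity.
\end{proof}

\section{Conclusion}\label{sec:conc}

For large groups and any fixed $\gamma>0$, the advantage found in \cite{KKG} over the classical symmetric equilibrium holds, in average payoff, at every equilibrium. This is true with pure two-parameter strategies and with arbitrary channels. Pareto optimality does not extend in the same way. Both games retain equilibria with a constant failure probability, and we have determined the largest such constant for each $\gamma$. In the original game, restricting to symmetric equilibria removes this loss along even $n$ but not along odd $n$.

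Our bounds are asymptotic, and we have not computed how large $n$ must be. They concern the average payoff rather than each player's payoff, and they assume benefit $2$ and cost $1$. Other benefit-to-cost ratios remain to be treated. So does the intermediate game in which players may randomize, but only over the two-parameter family.

\end{document}
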